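# The Asymptotically Optimal Error Exponent of State-Sharing Dynamic Average Consensus over Gaussian Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how unlikely large tracking errors can be made in dynamic average consensus when agents share only their states. The links carry independent Gaussian noise of variance $\sigma^2$, and the reference signals start at zero and move by at most $\gamma\le\sigma$ per step. For every algorithm with root-mean-square error at most $b$, including nonlinear and randomized ones, the worst-case probability of an error of size $h$ decays at best exponentially in $h$. On a fixed connected graph with $m$ agents, the optimal exponent is $(\Gamma+o(1))\,b^2/(\gamma\sigma^2)$ as $b/(\gamma\sigma^2)^{1/3}\to\infty$. The constant $\Gamma$ is given by a variational formula. It equals $m^2$ on the complete graph, and it is always within a factor of two of $m$ times the edge expansion. We also obtain the optimal error orders when signal variations, signal amplitudes and noise levels follow power laws in time. Under Gaussian noise, whenever the order of the trivial estimate can be beaten, the robust algorithm of Wang (2022) with retuned gains is order-optimal among all algorithms in the sub-Gaussian norm. In mean square, nonlinear algorithms do polynomially better.

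## I. Introduction

In dynamic average consensus, each agent of a network observes one time-varying reference signal and must follow the average of all of them by exchanging its state with its neighbors [1], [2]. The states are typically fed to a controller or an optimizer. Both their usual accuracy and their chance of being far off therefore matter.

Noise on the links makes the problem difficult, because it drives the network average of the standard iteration along a random walk [3]. For constant references, remedies include decaying gains [4], [5] and error-correcting codes [6]. For time-varying references, Wang [7] combined a decaying coupling with a decaying leak. He proved exact convergence under persistent, even growing, noise, which may come from a privacy mechanism or from the channel. His conditions are sufficient ones. With constant noise and variations of order $k^{-q}$, they require $q>3/4$. It has remained unclear which of these restrictions belong to the algorithm and which belong to the problem.

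Lower bounds are available for related questions, including averaging in open systems [8], tracking from a noisy oracle [9], and the decay in time of the mean-square error in distributed state estimation [10]. Error probabilities over a single channel are studied in anytime information theory [11] and in the work of Kim, Lapidoth and Weissman on noisy feedback [12], which is technically the closest to ours. In those settings the transmitted signal is separate from the estimate. In the model of [7] the two coincide, so an agent can signal only by being wrong.

In this paper, we find the resulting trade-off. Suppose that the references start at zero and move by at most $\gamma$ per step, and that the links have independent Gaussian noise of variance $\sigma^2\ge\gamma^2$. Let $E^*(b)$ be the best exponential decay rate of the error tail among algorithms with root-mean-square error at most $b$. We prove

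$$
\Gamma\,\frac{(b-b_0)^2}{\gamma\sigma^2}\le E^*(b)\le\Gamma\,\frac{b^2}{\gamma\sigma^2}
\qquad\text{for all } b>b_0=C_m(\gamma\sigma^2)^{1/3},
\tag{1}
$$

where $\Gamma$ depends only on the graph and $C_m$ only on the number of agents. The unavoidable failure is one in which the agents agree on the average but hold incompatible explanations for it. For example, both sides of a cut may move upward while each believes that the other moves downward. This is why edge expansion controls $\Gamma$. To our knowledge, (1) is the first characterization of the optimal error tail in dynamic average consensus. In Sec. VI, the same argument gives necessary and sufficient conditions for exact convergence in a power-law version of the setting of [7].

The proofs use several known ideas. Splicing executions is a classical device in distributed computing [13], and a change of measure underlies a converse in [12]. Tree codes are due to Schulman [14], and were applied to networks in [15] and to tracking in [16]. Verification followed by retransmission goes back to [17], and we take rare high-power retransmissions from [12]. Our local checks resemble proof labeling schemes [18].

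**Notations:** We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for the all-ones vector, $\mathbf 1_U$ for the indicator of a set $U$, and $\mathbf e_1,\mathbf e_2,\dots$ for the standard basis. For $v\in\mathbb R^m$, $\bar v$ is the mean of its entries. We use $\|\cdot\|$ for a Euclidean or Hilbert norm, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$, and $x^+=\max\{x,0\}$. To *move $x$ toward $y$ by at most $a$* is to replace $x$ by the point of $[x-a,x+a]$ nearest to $y$.

## II. Problem Formulation and Preliminaries

### A. On Dynamic Average Consensus

We consider $m\ge2$ agents on a connected undirected graph, with neighbor sets $\mathbb N_i$. At step $k=1,2,\dots$, agent $i$ reads its reference $r_i^k\in\mathbb R$, sets its state $x_i^k\in\mathbb R$, and then receives

$$y_{ij}^k=x_j^k+\zeta_{ij}^k,\qquad j\in\mathbb N_i .$$

An *algorithm* is any measurable rule that computes $x_i^k$ from the references read and the signals received so far by agent $i$, and from a shared random seed independent of the noise. The rule may depend on the agent, the time, the graph and the problem parameters.

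**Assumption 1.** The noises $\zeta_{ij}^k$ are independent with law $\mathcal N(0,\sigma^2)$. The admissible references are all deterministic sequences with $r_i^k=0$ for $k\le0$ and $|r_i^k-r_i^{k-1}|\le\gamma$.

**Definition 1.** An algorithm has *accuracy* $b>0$ if $\|x_i^k-\bar r^k\|_{L^2}\le b$ for all $i$, $k$ and admissible $r$. Its *error tail* and *error exponent* are

$$p(h)=\sup_{r,i,k}\mathbb P\big[|x_i^k-\bar r^k|\ge h\big],\qquad E=\liminf_{h\to\infty}\frac{-\ln p(h)}{h}.$$

We write $E^*(b)$ for the supremum of $E$ over algorithms of accuracy $b$, and we set $\eta=(\gamma\sigma^2)^{1/3}$.

**Remark 1.** As in [7], the state is the only transmitted variable. Our noise is edge-based in the terminology of [19], whereas in [7] all neighbors of an agent see the same noise sample. The two models coincide for two agents, and Remark 3 treats the latter on bipartite graphs. We study robustness to noise and make no privacy claim.

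### B. On the Network Constant

Let $V=[-1,1]^m$. A *profile* is a tuple $\mathbf v=(v(1),\dots,v(m))\in V^m$. We think of $v(i)$ as agent $i$'s belief about the velocities of all references. Each agent knows its own velocity, so the true average velocity is

$$d(\mathbf v)=\frac1m\sum_{i=1}^m v_i(i).$$

A *code* is a family of maps $c_j$, $j\in[m]$, from $V$ to the closed unit ball of a real Hilbert space. The *cost* of a profile under this code is

$$\mathcal C(\mathbf v)=\frac12\sum_{i=1}^m\sum_{j\in\mathbb N_i}\big\|c_j(v(i))-c_j(v(j))\big\|^2 .$$

It measures the noise energy needed to turn what each agent sends into what its neighbors expect.

**Definition 2.** The *network constant* $\Gamma$ is the supremum of all $\Gamma'\ge0$ for which some code satisfies

$$\mathcal C(\mathbf v)\ge\Gamma'\,|d(\mathbf v)-\bar v(1)|\quad\text{whenever }\bar v(1)=\dots=\bar v(m). \tag{2}$$

Let $\partial U$ be the set of edges leaving $U\subseteq[m]$. The *edge expansion* is $\iota=\min_{1\le|U|\le m/2}|\partial U|/|U|$.

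**Theorem 1.** *Every connected graph satisfies $m\iota/2\le\Gamma\le2m\iota$. The complete graph has $\Gamma=m^2$.*

*Proof.* For $1\le|U|\le m/2$, define the *cut profile* by

$$v=\mathbf 1_U-\frac{|U|}{m-|U|}\mathbf 1_{[m]\setminus U},\qquad v(i)=v\ \ (i\in U),\qquad v(i)=-v\ \ (i\notin U). \tag{3}$$

All its means vanish, $d(\mathbf v)=2|U|/m$, and $\mathcal C(\mathbf v)\le4|\partial U|$ for every code. Hence $\Gamma\le2m\iota$.

For the lower bound, let each $c_j$ map distinct points to orthonormal vectors. Given a profile with equal means, partition the agents into classes $U$ with the same belief. Then $\mathcal C(\mathbf v)=\sum_U|\partial U|$. The entries $v_i-\bar v$ of any $v\in V$ sum to zero and have modulus at most 2. So a class $U$ with belief $v$ satisfies

$$\Big|\sum_{i\in U}(v_i-\bar v)\Big|\le2\min\{|U|,m-|U|\}\le2|\partial U|/\iota .$$

Summing over the classes gives (2) with $\Gamma'=m\iota/2$.

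On the complete graph, let $c_j(v)$ be the function $\xi\mapsto\operatorname{sign}(v_j-\xi)$ in $L^2$ of the uniform probability measure on $[-1,1]$. Then $\|c_j(v)-c_j(v')\|^2=2|v_j-v_j'|$, and

$$\mathcal C(\mathbf v)=\sum_{i,j}|v_j(i)-v_j(j)|\ge m\sum_i|\bar v(i)-d(\mathbf v)| .$$

Thus $\Gamma\ge m^2$. The profile $v(i)=2\mathbf e_i-\mathbf 1$ has $d(\mathbf v)-\bar v(1)=2(m-1)/m$ and cost at most $2m(m-1)$ under any code, so $\Gamma\le m^2$. ∎

Hence $\Gamma$ has order $1$ on paths and cycles, $\sqrt m$ on square grids, and $m$ on bounded-degree expanders.

Our algorithm needs a finite-dimensional code that tolerates slightly unequal means.

**Lemma 1.** *Let $0<\Gamma'<\Gamma$ and let $1/\delta$ be a positive integer. There is a finite-dimensional code such that every profile with $\max_i\bar v(i)-\min_i\bar v(i)<\delta^2$ satisfies*

$$|d(\mathbf v)-\bar v(i)|\le\mathcal C(\mathbf v)/\Gamma'+(m+4)\delta\qquad\text{for all } i .$$

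*Proof.* Take a code $c^0$ satisfying (2). For each $n\in[1/\delta]$, cut $[-1,1]$ into cells at the points $n\delta^2+\delta\mathbb Z$, with each cut point assigned to the cell on its right. In each cell choose a number $\xi$ and a finite $\delta$-net, in the maximum norm, of the slice $\{v\in V:\bar v=\xi\}$.

If $\bar v$ lies in this cell, moving $v$ along the segment to $\mathbf 1$ or to $-\mathbf 1$ reaches the slice within $\ell_1$-distance $m\delta$. So there is a net point $\pi_n(v)$ with $\|\pi_n(v)-v\|_\infty\le(m+1)\delta$. Define

$$c_j(v)=\sqrt\delta\,\big(c_j^0(\pi_n(v))\big)_{n\in[1/\delta]} .$$

These vectors have norm at most one and take finitely many values.

The cut points for different $n$ are distinct multiples of $\delta^2$. Hence, for all but at most one $n$, the means $\bar v(i)$ lie in one cell. Put $X=|d(\mathbf v)-\bar v(i)|\le2$. For each such $n$, (2) shows that the projected profile has $c^0$-cost at least $\Gamma'(X-(m+2)\delta)$. Therefore

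$$\mathcal C(\mathbf v)\ge(1-\delta)\Gamma'\big(X-(m+2)\delta\big)\ge\Gamma'\big(X-(m+4)\delta\big).\qquad∎$$

### C. On Tree Codes

**Lemma 2** ([14]). *For every finite input alphabet there are a finite output alphabet and a causal encoder, producing one output symbol per input symbol, with the following property. If two input words of length $t$ first differ at position $t-n+1$, then their encodings differ in at least $n/2$ of the last $n$ positions.*

The output alphabet in [14] does not depend on the word length, so one encoder for all lengths exists by König's lemma.

For a set $F$ of positive integers, let $F(t,n)=|F\cap(t-n,t]|$. For $0<\vartheta\le1$, define

$$F^\vartheta=\{t:\ F(t,n)\ge\vartheta n\text{ for some }1\le n\le t\}.$$

This set contains $F$ and grows as $\vartheta$ decreases.

**Lemma 3.** *The following hold for $\vartheta,\vartheta'\in(0,1]$.*

1. *For $0\le n\le t$ there is $n'\in[n,t]$ with $F(t,n')\ge\vartheta\,\big(F^\vartheta(t,n)+n'-n\big)$.*
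2. *$(F^\vartheta)^{\vartheta'}\subseteq F^{\vartheta\vartheta'}$.*
3. *If the events $\{t\in F\}$ are independent with probabilities at most $\varepsilon\le1$, then $\mathbb P[F(t,n)\ge\vartheta n]\le(2\varepsilon^\vartheta)^n$.*

*Proof.* Take the largest uncovered point of $F^\vartheta\cap(t-n,t]$, cover it by an interval ending there in which $F$ has density at least $\vartheta$, and repeat. The intervals are disjoint. Let $(t-n',t]$ be their union with $(t-n,t]$. Their total length is at least $F^\vartheta(t,n)+n'-n$, which proves 1).

If $F^\vartheta(t,n)\ge\vartheta'n$, then 1) gives $F(t,n')\ge\vartheta\vartheta'n'$, which proves 2). Statement 3) is a union bound over the subsets of $(t-n,t]$. ∎

From now on $\theta=4^{-m}$, and we fix a breadth-first spanning tree rooted at each agent. The next lemma concerns digital communication in frames $t=1,2,\dots$. Each frame has $m-1$ rounds, and in each round every agent broadcasts one symbol.

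**Lemma 4.** *Let $K$ be a positive integer. Suppose that agent $l$ knows an integer $g_l^t$ at the start of frame $t$, where $g_l^0=0$ and $|g_l^t-g_l^{t-1}|\le K$. There is a protocol, with a finite alphabet depending only on $m$ and $K$, that gives agent $i$ integers $\hat g_{il}^t$ at the end of frame $t$, with $\hat g_{il}^0=0$ and $|\hat g_{il}^t-\hat g_{il}^{t-1}|\le2K$. If $F$ contains all frames in which some symbol is received incorrectly, then $\hat g_{il}^t=g_l^t$ for all $i,l$ and all $t\notin F^\theta$.*

*Proof.* Symbols for different $l$ can be concatenated, so fix $l$ and put $\hat g_{ll}=g_l$. Let agent $i$ have depth $\ell\ge1$ and parent $j$ in the tree rooted at $l$. In round $\ell$, agent $j$ sends the next symbol of the tree-code encoding of the increments of $\hat g_{jl}$. Agent $i$ finds the encoding nearest in Hamming distance to the $t$ symbols received so far. It sums the corresponding increments and moves $\hat g_{il}$ toward this sum by at most $2K$.

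Suppose that the decoded word is wrong and first differs from the true one at position $t-n+1$. By Lemma 2, at least $n/4$ of the last $n$ symbols were corrupted. So decoding is correct outside $F^{1/4}$.

We show by induction that agents at depth $\ell$ are exact outside $F^{4^{-\ell-1}}$. By the induction hypothesis, the sum computed by agent $i$ equals $g_l^t$ outside $W=F^{4^{-\ell}}$. The error $e^t=|\hat g_{il}^t-g_l^t|$ therefore satisfies $e^t\le(e^{t-1}-K)^+$ for $t\notin W$, and $e^t\le e^{t-1}+3K$ always. If $e^t>0$ and $t-n$ is the last earlier time with zero error, then

$$0<e^t\le4K\,W(t,n)-Kn .$$

Thus $t\in W^{1/4}$, and Lemma 3.2) completes the induction. ∎

## III. Dynamic Average Consensus with Verification

The algorithm combines two trackers. A fine tracker has error of order $\eta$. A coarse tracker works on long frames and has a nearly optimal tail, because the agents check their beliefs against each other with the code of Lemma 1. Each agent follows the fine estimate but confines it to an interval around the coarse one. We first explain how the states carry the messages.

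*Three channels.* Group the steps into blocks of four. Before each block, agent $j$ selects a *carrier* $z_j$ and two signals $a_j,u_j$. Its four states are

$$z_j+a_j+u_j,\quad z_j-a_j+u_j,\quad z_j+a_j-u_j,\quad z_j-a_j-u_j. \tag{4}$$

The three sign patterns are orthogonal. Each neighbor thus obtains $z_j$, $a_j$ and $u_j$ with independent $\mathcal N(0,\sigma^2/4)$ errors.

*Slots.* Let $D$ be a power of two and $\Phi$ a $D\times D$ Hadamard matrix with entries $\pm1$. A *slot* is a run of blocks containing $T$ steps, where $4D$ divides $T$. To send $c\in\mathbb R^D$ in a slot on the $a$- or $u$-channel, an agent cycles through the entries of $\Phi c$, one per block. It starts at a fresh uniformly random position taken from the seed. Given $c$, the signal has mean square $\|c\|^2$ at each step.

By averaging and applying $\Phi^{-1}$, a neighbor obtains $c+Z$, where the *slot noise* $Z$ has law $\mathcal N(0,(\sigma^2/T)I_D)$. A symbol is sent *at amplitude $A$* as one of the vectors $A\mathbf e_1,\dots,A\mathbf e_D$, and is decoded to the nearest valid symbol. Decoding is correct if $\|Z\|<A/2$. The same holds for deciding between $0$ and $A\mathbf e_1$.

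**Lemma 5.** *Let Assumption 1 hold with $\gamma\le\sigma$. There is a protocol that uses only the $a$-channel, with $|a_i|\le A$, and produces estimates $f_i^k$, fixed before each block and constant on it, such that*

$$\|f_i^k-\bar r^k\|_{L^2}+A\le b_0:=C_m\eta$$

*for all $i$, $k$ and admissible $r$. The constant $C_m$ depends only on $m$.*

*Proof.* Use Lemma 4 with $K=1$, and let $D_0$ be a power of two at least the size of its alphabet. Each round is a slot of $4D_0\lceil\eta/\gamma\rceil$ steps. Since $\eta\ge\gamma$, the frame length $N_0$ satisfies $N_0\gamma\le8mD_0\eta$. Put $g_l^t=\lfloor r_l^{(t-1)N_0}/(N_0\gamma)\rfloor$, and during frame $t+1$ use

$$f_i=\frac{N_0\gamma}{m}\sum_l\hat g_{il}^t .$$

Let $F$ be the set of frames in which some slot noise has norm at least $A/2$. Each slot noise has $\mathbb E\|Z\|^2\le\eta^2/4$. So frames belong to $F$ independently, with probability at most $\varepsilon=m^3\eta^2/A^2$. Choose $A/\eta$, depending only on $m$, so that $2\varepsilon^\theta\le1/4$.

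Let $n_t$ be the largest $n$ such that all frames in $(t-n,t]$ belong to $F^\theta$. Lemma 4 gives $|\hat g_{il}^t-g_l^t|\le3n_t$. Hence $|f_i^k-\bar r^k|\le3N_0\gamma(1+n_t)$ in frame $t+1$. By Lemma 3.1) and 3.3), $\mathbb P[n_t\ge n]\le\sum_{n'\ge n}4^{-n'}$, and the claim follows. ∎

The coarse tracker has parameters $0<\Gamma'<\Gamma$, $b_1>0$ and an integer $J\ge2$. Put

$$\delta=J^{-2},\qquad K=5mJ^4,\qquad M=3J,\qquad\alpha=\theta J^{-2},$$

and take the code of Lemma 1. Let $D$ be a power of two at least as large as the dimension of this code and the size of the alphabet used below. A frame consists of $3(m-1)$ short slots of $S$ steps and one long slot of $JS$ steps, where $4D$ divides $S$. Its length is $N=(J+3m-3)S$. From now until the end of Sec. IV, "frame" refers to these frames.

Let $\rho_l^t$ be the average of $r_l$ over frame $t-1$, divided by $N\gamma$. All averages over frames $t\le0$ are zero. Define

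$$g_l^t=\lfloor K\rho_l^t\rfloor,\qquad v_l^t=(g_l^t-g_l^{t-1})/K .$$

Since $|\rho_l^t-\rho_l^{t-1}|\le1$, we have $v^t\in V$.

To *flood* $v^t$, agent $i$ starts with the list $v(i)=v_i^t\mathbf e_i$ and broadcasts its list, as one symbol, in each of $m-1$ rounds. After each round it copies entry $l\ne i$ from its parent in the tree rooted at $l$. Always $v(i)\in V$ and $v_i(i)=v_i^t$. If all agents take part and no symbol is corrupted, then $v(i)=v^t$ for all $i$.

Finally, let $\Delta_{ij}^t$ be the average of the carrier $z_j$ over frame $t-1$ minus its average over frame $t-2$, as received by agent $i$, divided by $N\gamma$. For $j=i$ it is computed without noise.

---

**Algorithm 1: Dynamic average consensus with verification**

Every agent $i$ runs the protocol of Lemma 5 on the $a$-channel, keeps a register initialized as $w_i^0=0$, and forms its states by (4). During frame $t$, its carrier $z_i$ is the point of $[N\gamma(w_i^{t-1}-4),\,N\gamma(w_i^{t-1}+4)]$ nearest to $f_i^k$.

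**for $t=1,2,\dots$ do**, on the $u$-channel:

a) In $m-1$ short slots at amplitude $b_1$, the agents flood $v^t$ and, with concatenated symbols, run frame $t$ of the protocol of Lemma 4 for $g^t$.

b) In the long slot, agent $j$ sends $b_1c_j(v(j))$. Agent $i$ becomes *alarmed* if the vector received from some $j\in\mathbb N_i$ is farther than $\delta b_1$ from $b_1c_j(v(i))$. It also becomes alarmed if $|\Delta_{ij}^t-\bar v(i)|>2/K$ for some $j\in\mathbb N_i\cup\{i\}$.

c) In each of $m-1$ short slots, alarmed agents send $Mb_1\mathbf e_1$ and the others send $0$. An agent that decodes $Mb_1\mathbf e_1$ becomes alarmed.

d) In $m-1$ short slots at amplitude $Mb_1$, alarmed agents flood $v^t$ again and replace their lists. The others send $0$.

e) Agent $i$ obtains $w_i^t$ by moving $w_i^{t-1}+\bar v(i)$ toward $\frac1{mK}\sum_l\hat g_{il}^t$ by at most $\alpha$. All alarms are cleared.

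---

The second test in b) uses the fact that neighbors can see the motion of a state without any extra signaling. Step e) plays the role of the leak in [7]: it removes old errors slowly enough that it is not itself an easy route to a large error.

## IV. Tracking-Error Analysis

We first bound the register error $e_i^t=|w_i^t-\bar g^t/K|$ by the maximum of a random walk that depends only on the noise.

The *noise vectors* of frame $t$ are, for each directed link, the slot noises on the $u$-channel and the frame average of the noise on the carrier channel. Let $\operatorname{var}Z$ denote the variance of one coordinate of $Z$, and put

$$\Lambda=\frac{JSb_1^2}{\sigma^2},\qquad Q_t=\frac1{2\Lambda}\sum_Z\frac{\|Z\|^2}{\operatorname{var}Z},$$

where the sum is over the noise vectors of frame $t$. The variables $2\Lambda Q_t$ are independent and chi-squared. Their number $\nu$ of degrees of freedom does not depend on $S$.

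A long-slot noise contributes exactly $\|Z\|^2/(2b_1^2)$ to $Q_t$, and every noise vector satisfies

$$\|Z\|\le b_1\sqrt{2JQ_t}. \tag{5}$$

Define $F=\{t\ge1:Q_t\ge1/(8J)\}$ and $H=\{t\ge1:Q_t\ge J\}$. By (5), all noise vectors have norm below $b_1/2$ outside $F$, and below $Mb_1/2$ outside $H$.

**Lemma 6.** *Suppose that $N\gamma\ge KMb_1$. There is a constant $C$, depending only on $m$ and $\Gamma'$, such that with $\beta=1/\Gamma'+C/J$,*

$$e_i^t\le6+\max_{0\le n\le t}\sum_{t-n<\tau\le t}(\beta Q_\tau-\alpha). \tag{6}$$

*Moreover, $e_i^t=0$ for $t\notin F^{\theta\alpha/4}$.*

*Proof.* Let $\phi_t=|\bar v(i)-\bar v^t|$, where $v(i)$ is the list used in step e) of frame $t$. Always $\phi_t\le2$. If $t\notin F$, every symbol is decoded correctly, so either all agents or none are alarmed after c), and $\phi_t=0$.

Now let $t\in F$, and suppose that none of $t,t-1,t-2$ is in $H$. Then steps c) and d) are free of errors. If some agent is alarmed in b), all agents repeat the flood, and $\phi_t=0$.

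Otherwise all tests in b) were passed and the lists are unchanged. For neighbors $i,j$ we have $|\Delta_{ij}^t-\Delta_{jj}^t|\le Mb_1/(N\gamma)\le1/K$, so the second test gives $|\bar v(i)-\bar v(j)|\le5/K$. Any two means therefore differ by at most $5(m-1)/K<\delta^2$.

The first test gives $\|c_j(v(i))-c_j(v(j))\|\le\|Z_{ij}\|/b_1+\delta$, where $Z_{ij}$ is the long-slot noise. The left side is at most 2, so its square is at most $\|Z_{ij}\|^2/b_1^2+4\delta$. Hence $\mathcal C(\mathbf v)\le Q_t+2m^2\delta$. Since $d(\mathbf v)=\bar v^t$, and $\delta\le8Q_t/J$ for $t\in F$, Lemma 1 yields

$$\phi_t\le\Big(\frac1{\Gamma'}+\frac{C_1}J\Big)Q_t,\qquad C_1=8\Big(\frac{2m^2}{\Gamma'}+m+4\Big).$$

In all cases, therefore,

$$\phi_t\le\Big(\frac1{\Gamma'}+\frac{C_1}J\Big)Q_t+2\big(\mathbf 1_H(t)+\mathbf 1_H(t-1)+\mathbf 1_H(t-2)\big). \tag{7}$$

By Lemma 4, the target in step e) equals $\bar g^t/K$ outside $F^\theta$. Thus

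$$e_i^t\le\big(e_i^{t-1}+\phi_t+2\alpha\mathbf 1_{F^\theta}(t)-\alpha\big)^+ .$$

Iterating from $e_i^0=0$, we find $0\le n\le t$ with

$$e_i^t\le\sum_{t-n<\tau\le t}\phi_\tau+2\alpha F^\theta(t,n)-\alpha n. \tag{8}$$

For the $n'\ge n$ of Lemma 3.1),

$$2\alpha F^\theta(t,n)-\alpha n\le\frac{2\alpha}\theta F(t,n')-\alpha n'\le\sum_{t-n'<\tau\le t}\Big(\frac{16Q_\tau}J-\alpha\Big),$$

where we used $\mathbf 1_F(\tau)\le8JQ_\tau$. The indicator terms in (7) contribute at most $6+6H(t,n)$ to (8), and $\mathbf 1_H(\tau)\le Q_\tau/J$. This proves (6) with $C=C_1+22$.

Finally, $\phi_\tau\le2\cdot\mathbf 1_{F^\theta}(\tau)$ and $\alpha\le1$. If $e_i^t>0$, then (8) gives $4F^\theta(t,n)>\alpha n$ for some $n\ge1$. Lemma 3.2) then gives $t\in F^{\theta\alpha/4}$. ∎

**Theorem 2.** *Under Assumption 1 with $\gamma\le\sigma$, every $b>b_0=C_m\eta$ satisfies*

$$E^*(b)\ge\Gamma\,\frac{(b-b_0)^2}{\gamma\sigma^2}.$$

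*Proof.* Fix $\Gamma'<\Gamma$, $b_1<b-b_0$ and $J$, and run Algorithm 1 with $S$ large. All limits below are for $S\to\infty$ and are uniform in $r$, $i$ and time.

For a step $k$ in frame $t+1$ we have $|\bar r^k-N\gamma\bar g^t/K|\le4N\gamma$. So $\bar r^k$ is within $N\gamma e_i^t$ of the interval onto which $f_i^k$ is projected. Since projection is nonexpansive,

$$|z_i-\bar r^k|\le N\gamma e_i^t+\min\{|f_i^k-\bar r^k|,\ 8N\gamma\}. \tag{9}$$

*The tail.* Put $\lambda=(1-1/J)\Lambda/\beta$. The chi-squared moment generating function gives

$$\mathbb E\exp\big(\lambda(\beta Q_t-\alpha)\big)=J^{\nu/2}\exp(-\lambda\alpha),$$

which is at most $1/2$ for large $S$. By (6), Markov's inequality and a union bound over $n\ge1$,

$$\mathbb P[e_i^t>6+y]\le\exp(-\lambda y)\qquad(y\ge0). \tag{10}$$

The signals $a_i$ and $u_i$ are bounded. Hence (4), (9) and (10) show that the error exponent is at least

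$$\frac\lambda{N\gamma}=\frac{1-1/J}{1/\Gamma'+C/J}\cdot\frac J{J+3m-3}\cdot\frac{b_1^2}{\gamma\sigma^2}. \tag{11}$$

*The accuracy.* We have $\mathbb P[t\in F]\le2^{\nu/2}\exp(-\Lambda/(16J))$. By Lemma 3.3) and Lemma 6, $\mathbb P[e_i^t>0]$ is exponentially small in $S$. The fourth moment of $e_i^t$ is bounded by (10), so the Cauchy–Schwarz inequality gives $N\gamma\|e_i^t\|_{L^2}\to0$. By (9) and Lemma 5,

$$\|z_i-\bar r^k\|_{L^2}+A\le b_0+o(1). \tag{12}$$

It follows that $\Delta_{ij}^t-(\bar\rho^t-\bar\rho^{t-1})\to0$ in $L^2$. Also $|\bar\rho^t-\bar\rho^{t-1}-\bar v^t|\le1/K$, and $Q_t\to0$ in probability. So, with probability tending to one, all lists in a) equal $v^t$, all tests in b) are passed, and no alarm is decoded in c).

Thus $\|u_i\|_{L^2}\to0$ in steps c) and d), because $M$ is fixed. In steps a) and b), $\|u_i\|_{L^2}\le b_1$. Together with (4) and (12), this gives accuracy $b_0+b_1+o(1)\le b$ for large $S$.

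Therefore $E^*(b)$ is at least the quantity in (11). Let $J\to\infty$, then $\Gamma'\uparrow\Gamma$ and $b_1\uparrow b-b_0$. ∎

**Remark 2.** Algorithm 1 establishes what is attainable and is not meant for implementation. It uses knowledge of the graph, growing memory and exhaustive decoding. The constant $C_m$ is very large, as is the error size beyond which (11) takes effect.

## V. Lower-Bound Analysis

We now show that no algorithm does better. The next lemma allows the independent noises to have a time-varying variance $\sigma_k^2$, which we need in Sec. VI.

**Lemma 7.** *Let $x(1),\dots,x(m)$ be the runs of an algorithm on references $r(1),\dots,r(m)$, all with the same seed and the same noise. Define the spliced reference $\hat r$ by $\hat r_i=r_i(i)$, and put*

$$\mathcal D=\sum_{l<k}\sum_{i=1}^m\sum_{j\in\mathbb N_i}\frac{\mathbb E\big(x_j^l(i)-x_j^l(j)\big)^2}{2\sigma_l^2}.$$

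*Let $P$ and $\hat P$ be the laws of $x_1^k$ under the references $r(1)$ and $\hat r$. Then the relative entropy $\mathrm{KL}(P\|\hat P)$ is at most $\mathcal D$ for Gaussian noise, and at most $2\mathcal D$ for Laplace noise.*

*Proof.* Define the shifted noise

$$\tilde\zeta_{ij}^l=\zeta_{ij}^l+x_j^l(i)-x_j^l(j),$$

and run the algorithm on $\hat r$ with the same seed and the noise $\tilde\zeta$. We claim that agent $i$ has state $x_i^l(i)$ at every step $l$. This holds at the first step. If it holds up to step $l$, then agent $i$ receives

$$x_j^l(j)+\tilde\zeta_{ij}^l=x_j^l(i)+\zeta_{ij}^l .$$

It has therefore seen exactly the data that it sees in the run $x(i)$, and the claim holds at step $l+1$.

The shift at step $l$ is a function of the seed and of $\zeta^1,\dots,\zeta^{l-1}$. These can be recovered recursively from the seed and $\tilde\zeta^1,\dots,\tilde\zeta^{l-1}$. So, conditionally on the latter, $\tilde\zeta^l$ is a fixed translate of the noise.

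A translation by $y$ has relative entropy $y^2/(2\sigma_l^2)$ in the Gaussian case. For a Laplace law with scale $\varsigma=\sigma_l/\sqrt2$, it has relative entropy $\exp(-|y|/\varsigma)+|y|/\varsigma-1\le y^2/\sigma_l^2$. The chain rule bounds the relative entropy between the joint laws of the seed and the first $k-1$ noise steps. The data-processing inequality then proves the lemma. ∎

We also use the following standard consequence of data processing, valid for any event $B$:

$$P(B)\ln\frac1{\hat P(B)}\le\mathrm{KL}(P\|\hat P)+\ln2. \tag{13}$$

**Theorem 3.** *Under Assumption 1, every algorithm of accuracy $b$ has error exponent at most $\Gamma b^2/(\gamma\sigma^2)$. Moreover, for every $h>0$,*

$$p(h)\ge\frac13\exp\Big(-\frac{3m\iota\,b^2(h+2b)}{\gamma\sigma^2}\Big). \tag{14}$$

*Proof.* For $v\in V$, let $x[v]$ be the run on the ramp $r^l=l\gamma v$, $l\ge0$. All these runs use one seed and one noise. For each $n\ge1$, the algorithm defines a code with values in the space of square-integrable $\mathbb R^n$-valued random variables:

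$$c_j^n(v)=\frac1{b\sqrt n}\big(x_j^l[v]-l\gamma\bar v\big)_{l=1}^n .$$

The accuracy assumption gives $\|c_j^n(v)\|\le1$. Let $\mathcal C_n$ be the cost under this code, and put $\mathcal C_0=0$.

Fix a profile with equal means, and let $X=|d(\mathbf v)-\bar v(1)|>0$. Apply Lemma 7 to the ramps of $v(1),\dots,v(m)$ at time $k=n+1$. Because the means are equal, $\mathcal D=nb^2\mathcal C_n(\mathbf v)/\sigma^2$. The spliced reference is admissible, and its average at time $k$ is $k\gamma d(\mathbf v)$.

For $y>1$, Chebyshev's inequality gives $P$-probability at least $1-y^{-2}$ to the event $|x_1^k-k\gamma\bar v(1)|\le yb$. Under the spliced reference, this event implies an error of at least $k\gamma X-yb$. By (13),

$$-\ln p\big((n+1)\gamma X-yb\big)\le\frac{nb^2\mathcal C_n(\mathbf v)/\sigma^2+\ln2}{1-y^{-2}}. \tag{15}$$

To obtain (14), take the cut profile (3) for a set $U$ attaining $\iota$, with $y=2$ and $n+1=\lceil(h+2b)/(\gamma X)\rceil$. Since $X=2|U|/m$ and $\mathcal C_n(\mathbf v)\le4|\partial U|$, we have $n\mathcal C_n(\mathbf v)\le2m\iota(h+2b)/\gamma$. Now (14) follows from (15), the monotonicity of $p$, and $2^{-4/3}>1/3$. In particular, the error exponent $E$ is finite.

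For a general profile with equal means, divide (15) by $n$ and let $n\to\infty$, then $y\to\infty$. This gives

$$\liminf_{n\to\infty}\mathcal C_n(\mathbf v)\ge\frac{E\gamma\sigma^2}{b^2}\,|d(\mathbf v)-\bar v(1)|. \tag{16}$$

The kernels $\langle c_j^n(v),c_j^n(v')\rangle$ form a sequence in the compact product space $[-1,1]^{[m]\times V\times V}$, so they have a cluster point. For each $j$, the cluster point is a positive semidefinite kernel with diagonal at most one. It is therefore the Gram kernel of a map $c_j$ into the unit ball of a Hilbert space.

The cost of a fixed profile is a continuous function of the kernels. By (16), the code $(c_j)$ satisfies (2) with $\Gamma'=E\gamma\sigma^2/b^2$. Hence $E\gamma\sigma^2/b^2\le\Gamma$. ∎

Theorems 2 and 3 together prove (1). Inequality (14) has two further consequences under Assumption 1.

First, Chebyshev's inequality gives $p(2b)\le1/4$, so every algorithm has $b^3\ge\gamma\sigma^2/(42m\iota)$. The threshold $b_0$ in (1) therefore has the right order for each fixed graph.

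Second, no deterministic linear algorithm has finite accuracy. Its errors would be Gaussian with bounded means and variances, contradicting (14). A linear scheme therefore needs more than a constant bound on the increments of the references.

## VI. Consequences for Exact Convergence

We now turn to decaying variations and growing noise. In our notation, the algorithm of [7] starts from $x^1=r^1$ and iterates

$$x_i^{k+1}=(1-\alpha_k)x_i^k+\chi_k\sum_{j\in\mathbb N_i}L_{ij}(y_{ij}^k-x_i^k)+r_i^{k+1}-(1-\alpha_k)r_i^k, \tag{17}$$

with symmetric positive edge weights $L_{ij}$. Its analysis in [7] assumes a bound on $r_i^{k+1}-(1-\alpha_k)r_i^k$, which restricts both the variation and the amplitude of the references. We keep the two restrictions separate and replace Assumption 1 by the following.

**Assumption 2.** Let $q,\kappa,s\ge0$ with $q+\kappa\le1$. The admissible references are all those with $r^0=0$,

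$$|r_i^k-r_i^{k-1}|\le\gamma_k=k^{-q},\qquad|r_i^k|\le R_k=k^\kappa .$$

The noises are independent and centered, all Gaussian or all Laplace, with standard deviation $\sigma_k=k^s$.

We measure the error in mean square and in the sub-Gaussian norm:

$$b_k=\sup_{r,i}\|x_i^k-\bar r^k\|_{L^2},\qquad\psi_k=\inf\Big\{\psi>0:\sup_{r,i}\mathbb E\exp\frac{(x_i^k-\bar r^k)^2}{\psi^2}\le2\Big\}.$$

Jensen's inequality gives $b_k\le\psi_k$. We say that the *optimal order* is $X_k$ if some algorithm achieves $O(X_k)$ and none achieves $o(X_k)$. Put

$$\eta_k=(\gamma_k\sigma_k^2)^{1/3},\qquad\mu_k=(R_k\gamma_k\sigma_k^2)^{1/4}.$$

**Theorem 4.** *Under Assumption 2, the following hold on every connected graph.*

1. *The optimal order of $b_k$ is $\min\{\eta_k,R_k\}$. Thus $b_k\to0$ is achievable if and only if $q>2s$.*
2. *For Gaussian noise, the optimal order of $\psi_k$ is $\min\{\mu_k,R_k\}$. Thus $\psi_k\to0$ is achievable if and only if $q>\kappa+2s$.*
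3. *Among deterministic linear algorithms, the optimal order of $b_k$ is $\min\{\mu_k,R_k\}$.*

*If $\mu_k=o(R_k)$, the orders in 2) and 3) are attained by (17) with $\alpha_k=\gamma_k/R_k$ and $\chi_k=\gamma_k/\mu_k$.*

*Proof.* Positive constants $c,C$ may depend on the graph, the weights and the exponents.

*Lower bounds.* Fix $k\ge4$ and $X\in[\gamma_k,R_k]$, and put $n=\lceil X/(4\gamma_k)\rceil$. Since $R_k\le k\gamma_k$, we have $n\le k/2$. Let $\varphi^l$ be zero up to time $k-n$, rise linearly to $X/4$ at time $k$, and then stay constant.

For a cut profile (3), the references $r^l(i)=\varphi^lv(i)$ are admissible and have average zero. The spliced reference is admissible, and its average $\xi$ at time $k$ satisfies $\xi\ge X/(2m)$. The runs in Lemma 7 coincide up to time $k-n$. With $B_k=\max_{k/2\le l\le k}b_l$, the lemma gives

$$\mathrm{KL}(P\|\hat P)\le\frac{CnB_k^2}{\sigma_k^2}\le\frac{CXB_k^2}{\eta_k^3}. \tag{18}$$

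For 1), take $X=\min\{\eta_k,R_k\}$. If $B_k\le\xi/4$, the event $|x_1^k|\le\xi/2$ has probability at least $3/4$ under $P$ and at most $1/4$ under $\hat P$. Then (13) gives $\mathrm{KL}(P\|\hat P)\ge\frac12\ln2$, and (18) gives $B_k^2\ge c\eta_k^3/X\ge cX^2$. In either case $B_k\ge cX$.

For 2), take $X=R_k$ and $\Psi_k=\max_{k/2\le l\le k}\psi_l\ge B_k$. Apply the Gibbs variational inequality

$$\mathbb E_Pf\le\mathrm{KL}(P\|\hat P)+\ln\mathbb E_{\hat P}\exp f$$

to $f(x)=(x-\xi)^2/\Psi_k^2$. It gives $\xi-\Psi_k\le\Psi_k\big(\mathrm{KL}(P\|\hat P)+\ln2\big)^{1/2}$. By (18),

$$R_k\le C\Big(\Psi_k+\Psi_k^2\sqrt{R_k/\eta_k^3}\Big).$$

Since $\mu_k^4=R_k\eta_k^3$, we get $\Psi_k\ge c\min\{\mu_k,R_k\}$. All the rates vary by bounded factors on $[k/2,k]$, so the lower bounds in 1) and 2) follow.

For a deterministic linear algorithm, $b_k$ depends on the noise only through its variances, so we may take the noise Gaussian. The errors are then Gaussian, and $\psi_k\le Cb_k$. The lower bound in 3) follows from that in 2).

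*Upper bounds.* If $2s\ge q+3\kappa$, both minima equal $R_k$, and $x\equiv0$ suffices. Assume now that $2s<q+3\kappa$. This is equivalent to $\mu_k=o(R_k)$, and also to $\eta_k=o(R_k)$.

We use Chung's lemma [20] in the following form. Suppose that $Y_k\ge0$ and

$$Y_{k+1}\le(1-ck^{-\omega})Y_k+Ck^{\tau-\omega}$$

for large $k$, where $0<\omega\le1$, and $c+\tau>0$ if $\omega=1$. Then $Y_k=O(k^\tau)$. Indeed, a large multiple of $k^\tau$ eventually satisfies the reverse inequality.

In (17), the stated gains are $\alpha_k=k^{-(q+\kappa)}$ and $\chi_k=k^{-(3q+\kappa+2s)/4}$. They satisfy

$$0<\frac{3q+\kappa+2s}4<q+\kappa\le1,\qquad\chi_k^2\sigma_k^2=\alpha_k\mu_k^2\le\chi_k\mu_k^2 .$$

The average error $\bar x^k-\bar r^k$ has mean zero, and its variance obeys $Y_{k+1}\le(1-\alpha_k)Y_k+C\alpha_k\mu_k^2$. Since $\mu_k^2=k^\tau$ with $\tau\ge-1/2$, this variance is $O(\mu_k^2)$.

For large $k$, the noiseless homogeneous part of (17) contracts the disagreement $x^k-\bar x^k\mathbf 1$ by a factor of at most $1-c\chi_k$. The deterministic input is $O(\gamma_k+\alpha_kR_k)=O(\chi_k\mu_k)$, and the noise input has variance $O(\chi_k\mu_k^2)$. So the disagreement has mean $O(\mu_k)$ and variance $O(\mu_k^2)$, uniformly in $r$. Hence $b_k=O(\mu_k)$, and $\psi_k=O(\mu_k)$ for Gaussian noise.

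For 1), use the protocol of Lemma 5 with $z_i=f_i$, $u_i=0$ and frames of varying length. Frame $t$ starts after step $k_t$, where $k_1=1$, and has $m-1$ slots of $4D_0\lceil\eta_{k_t}/\gamma_{k_t}\rceil$ steps. Put $g_l^t=\lfloor r_l^{k_t}/(D_0\eta_{k_t})\rfloor$. In frame $t+1$ use $f_i=(D_0\eta_{k_t}/m)\sum_l\hat g_{il}^t$, and use $f_i=0$ before frame 2.

Since $R_k/k\le\gamma_k$, the sequence $r_l^k/\eta_k$ has increments at most $C\gamma_k/\eta_k$, and this bound is nonincreasing in $k$. So the increments of $g_l^t$ are bounded by an integer $K$ independent of $D_0$. Choose $D_0$ to fit the alphabet of Lemma 4 for this $K$.

Because $\eta_k/\gamma_k\le k$, we have $k_{t+1}=O(k_t)$. Thus $\sigma_k$ and $\eta_k$ vary by bounded factors over two consecutive frames, and the slot noises have $\mathbb E\|Z\|^2=O(\eta_{k_t}^2)$. Take the amplitude to be a sufficiently large multiple of $\eta_{k_t}$. The rest of the proof of Lemma 5 uses only second moments and independence between frames, and gives $b_k=O(\eta_k)$. ∎

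The convergence theorem of [7] requires $\sum_k\gamma_k^2/\chi_k<\infty$ and $\sum_k\chi_k^2\sigma_k^2<\infty$. By Hölder's inequality these imply $\sum_k(\gamma_k^2\sigma_k)^{2/3}<\infty$, that is, $q>3/4+s/2$. Theorem 4 shows that the same iteration converges uniformly in mean square as soon as $q>\kappa+2s$, and that no deterministic linear algorithm goes further. For bounded references and constant noise, every $q\in(0,1]$ suffices. The optimal orders of $b_k$ are then $k^{-q/4}$ for linear algorithms and $k^{-q/3}$ in general.

**Remark 3.** Suppose, as in [7], that $\zeta_{ij}^k=\zeta_j^k$ for all $i\in\mathbb N_j$ and that agent $j$ does not use its own noise sample. Theorem 4 remains true on bipartite graphs. Its upper bounds do not use independence between links. For the lower bounds, take $U$ in (3) to be the smaller side of the bipartition. The shift $x_j^l(i)-x_j^l(j)$ in Lemma 7 is then the same for all $i\in\mathbb N_j$, so it is a shift of $\zeta_j^l$. We claim no lower bound for this noise model on other graphs.

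## VII. Conclusions

When agents share only their states over independent Gaussian links and the references have bounded increments, large tracking errors can be made exponentially unlikely and no less likely than that. We determined the optimal exponent on every connected graph, with the exact leading constant once the permitted root-mean-square error is large compared with $(\gamma\sigma^2)^{1/3}$. The constant is within a factor of two of the number of agents times the edge expansion. In the power-law setting, the same argument identifies the range in which the algorithm of [7] can converge, and shows that under Gaussian noise its retuned error order can be improved only by giving up sub-Gaussian errors. The exponent for accuracies of order $(\gamma\sigma^2)^{1/3}$, and an efficient algorithm attaining (1), remain open.
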